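# Lower Bounds for the Convex Extension of Edge Convex Minimum Norm Networks

Claude

*Autonomous unpublished manuscript*

We study how far the edge convex minimum $L_p$-norm network is from lying on a convex surface. For strictly convex data on triangulations with angles at least $18^\circ$, requiring a convex extension raises the minimum norm by a factor whose worst case has exact order $\rho^{1-1/p}$, $1<p\le\infty$. Here $\rho$ is the ratio of the largest to the smallest gradient jump of the piecewise linear interpolant. We then take $1<p<\infty$ and sample a $C^2$ function with positive definite Hessian at $n$ independent uniform nodes in a bounded convex domain. The probability that the minimum norm network has a convex extension is exponentially small in $n$. Moreover, almost surely, no sequence of $C^1$ extensions, convex or not, has uniformly bounded gradients.

## 1. INTRODUCTION

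Andersson, Elfving, Iliev, and Vlachkova [1] adapted the interpolation method of Nielson [10] to convex data $(V_i,z_i)\in R^2\times R$, $i=1,\dots,n$. The resulting scheme has three stages.

(i) *Triangulation.* The nodes are triangulated so that the piecewise linear interpolant is convex.

(ii) *Minimization.* Convex curves are placed over the edges, with a common tangent plane at each node and the least $L_2$-norm of the second derivative. For strictly convex data this network is characterized in [1]. Vlachkova treated the $L_p$-norm for $1<p<\infty$ in [12] and for $p=\infty$ in [13].

(iii) *Blending.* The network is extended to a surface.

One would like the last stage to produce a convex $C^1$ surface. Remark 1.1 of [1] suggests that examples may exist in which this is impossible, and [13] also notes that the network may fail to be globally convex. We know of no published estimate of the size or frequency of this failure.

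The data themselves present no obstacle. Strictly convex data have smooth convex interpolants [1, 3], and also piecewise quadratic $C^1$ convex interpolants [5]. Extremal convex interpolants are described by Carnicer and Floater [4]. Azagra and Mudarra [2] characterize the jets that have a convex $C^1$ extension, and Drake [7] estimates the second derivatives of strongly convex interpolants.

The present paper gives two limits to any improvement of the scheme. Notation is fixed in Section 2. In Section 3 we ask whether a convex extension can be secured by accepting a nearly minimal network. It cannot, even for seven fixed nodes. Theorem 3.1 gives the exact worst-case order of the necessary increase in norm, uniformly in the number of nodes, under a minimum angle condition.

In Section 4 we ask whether the scheme succeeds for typical samples of a smooth function such as $x^2+y^2$. Theorem 4.1, our main result, shows that for random nodes and $1<p<\infty$ it almost surely fails to admit a convex extension for all large $n$. It also shows that no choice of blending method can make the gradients converge locally uniformly, although those of the piecewise linear interpolant do.

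*Remark 1.1.* The second result comes from close pairs of nodes. It says nothing about regular grids or about $p=\infty$. We make no attempt to optimize constants.

## 2. THE EDGE CONVEX MINIMIZATION PROBLEM

Let the nodes $V_i$ be the vertices of a triangulation of their convex hull $D$. Let $E$ be the union of the edges $e_{ij}$, let $h_{ij}=|V_j-V_i|$, and let $l$ be the piecewise linear interpolant. For an interior edge $e$, denote by $J_e$ the length of the jump of $\nabla l$ across $e$. As in [1], the data are *strictly convex* if $l$ is convex and all $J_e>0$.

Throughout, $1/p+1/q=1$. A *network* is a function $F$ on $E$ such that $F(V_i)=z_i$, the restriction of $F$ to each edge is in $W^{2,p}$, and $F$ has a tangent plane at each node. With
$$\varphi_{ij}(t)=F((1-t)V_i+tV_j),\qquad 0\le t\le1,$$
the last condition means that there are vectors $g_i$ with $\varphi_{ij}'(0)=g_i\cdot(V_j-V_i)$. The network is *edge convex* if every $\varphi_{ij}$ is convex. We write $\|F''\|_p$ for the $L_p(E)$-norm of the second derivative with respect to arc length.

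Let
$$N_p\le N_p^e\le N_p^c$$
be the infima of $\|F''\|_p$ over, respectively, all networks, edge convex networks, and networks with a convex extension to $D$. We measure the failure of convex extension by
$$\Delta(F)=\inf\Big\{\sup_E|F-S| : S\colon D\to R\text{ convex}\Big\}.$$
No smoothness of the convex function is required in either definition.

Introduce the *gaps*
$$a_{ij}=z_j-z_i-g_i\cdot(V_j-V_i)=\int_0^1(1-t)\varphi_{ij}''(t)\,dt .$$
If $F$ is edge convex, the gaps are nonnegative, so the tangent plane at $V_i$ lies below $l$ near $V_i$. When $l$ is convex it follows that
$$z_i+g_i\cdot(V_k-V_i)\le z_k\qquad\text{for all nodes }V_i,V_k.\tag{2.1}$$

We use the following consequence of [1, Theorem 3.1] for $p=2$ and of [12] for general $p$; see also [13, Theorem 1].

**THEOREM 2.1** ([1, 12]). *Let the data be strictly convex and $1<p<\infty$. There is a unique edge convex network $F$ with $\|F''\|_p=N_p^e$. For this network there are real numbers $m_{ij}$, one for each oriented edge, such that*
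$$\varphi_{ij}''(t)=h_{ij}^2\big((1-t)m_{ij}+tm_{ji}\big)_+^{q-1}\tag{2.2}$$
*and, summing over the neighbours of any node $V_i$,*
$$\sum_j m_{ij}\frac{V_j-V_i}{h_{ij}}=0.\tag{2.3}$$

In the notation of [1], the $m_{ij}$ are the end values of $\sum\alpha_{is}B_{is}$. Each $B_{is}$ satisfies (2.3) by [1, (2.4)].

## 3. THE PROBLEM OF CONVEX EXTENSION

For strictly convex data on a triangulation with at least two triangles, put
$$\rho=\max_eJ_e\big/\min_eJ_e .$$

**THEOREM 3.1.** *Let $1<p\le\infty$.*

(a) *Suppose that the data are strictly convex, that there are at least two triangles, and that all angles are at least $\theta>0$. Then there is a convex interpolant $S\in C^\infty(R^2)$ with*
$$N_p^c\le\|(S|_E)''\|_p\le C(\theta)\,\rho^{1/q}N_p\le C(\theta)\,\rho^{1/q}N_p^e .$$

(b) *There is a triangulation with seven nodes and all angles greater than $18^\circ$ which carries, for every prescribed $\rho\ge8$, strictly convex data with $0\le z_i\le 9/4$ and*
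$$N_p^c\ge\frac{\rho^{1/q}}{1500}\,N_p^e .$$

(c) *For the data in* (b), *let $K\ge1$ and $\rho\ge16(176K)^q$. Every network with $\|F''\|_p\le KN_p^e$ satisfies $\Delta(F)\ge(176K)^{-q}/32$.*

We begin with the example. It uses a quantitative form of the familiar fact that the gradient of a convex $C^1$ function is constant on any segment where the function is affine; compare [2].

**EXAMPLE.** Take
$$V_0=(0,0),\quad V_1=(1,0),\quad V_2=(-1,2),\quad V_3=(-1,1),\quad V_{i+3}=-V_i\quad(i=1,2,3),$$
with the six triangles $V_0V_1V_2,\ V_0V_2V_3,\dots,V_0V_6V_1$. Their union is a parallelogram, and their least angle is $\arctan(1/3)>18^\circ$. For $0\le\delta<1/8$ let
$$z_0=0,\qquad z_1=z_4=2\delta,\qquad z_2=z_5=2+2\delta,\qquad z_3=z_6=1+\delta .$$

On the first three triangles $\nabla l$ equals
$$(2\delta,1+2\delta),\qquad(0,1+\delta),\qquad(-2\delta,1-\delta),$$
and on the other three it equals the negatives of these vectors. The jumps across $e_{02},e_{03},e_{04}$ are
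$$\delta(-2,-1),\qquad\delta(-2,-2),\qquad(0,-2-\delta).$$
Each is a nonnegative multiple of the normal pointing into the triangle being entered. Thus the data are convex. For $\delta>0$ they are strictly convex, with
$$\rho=\frac{2+\delta}{\sqrt5\,\delta}\le\frac1\delta .\tag{3.1}$$
Every value $\rho\ge8$ occurs.

**LEMMA 3.1.** *For these data $N_p^e\le22$, and every network $F$ satisfies*
$$8\delta+16\Delta(F)\ge\min\{1,(8\|F''\|_p)^{-q}\}.\tag{3.2}$$

*Proof.* Choose
$$g_0=0,\quad g_1=(4\delta,2\delta-1),\quad g_2=(-2,1+2\delta),\quad g_3=(-1-2\delta,1),\quad g_{i+3}=-g_i\quad(i=1,2,3).$$
Then $a_{ij}=a_{ji}$ on every edge. Up to central symmetry the values are as follows.

| $ij$ | $01$ | $02$ | $03$ | $12$ | $23$ | $34$ |
|---|---|---|---|---|---|---|
| $a_{ij}$ | $2\delta$ | $2+2\delta$ | $1+\delta$ | $4+4\delta$ | $\delta$ | $\delta$ |
| $h_{ij}^2$ | $1$ | $5$ | $2$ | $8$ | $1$ | $1$ |

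These gradients therefore belong to a network of parabolas with second derivatives $2a_{ij}/h_{ij}^2\in[0,9/8]$. The total length of the edges is less than $19$, so $N_p^e\le22$.

Now let $F$ be any network and put $\Lambda=\|F''\|_p$. Let $\varepsilon>\Delta(F)$, and choose a convex $S$ with $|F-S|\le\varepsilon$ on $E$. For $0<t\le1$ the points
$$x_1=(-1+t,0),\qquad x_2=(-1,t),\qquad x_3=(-1+t,-t)$$
lie on the three edges at $V_4$, and $x_3=x_1-x_2+V_4$. By Hölder's inequality, at distance $s$ along such an edge $F$ differs from its tangent plane at $V_4$ by at most $\Lambda s^{1+1/q}$. Hence
$$F(x_3)\le F(x_1)-F(x_2)+2\delta+4\Lambda t^{1+1/q}.$$

Convexity of $S$ on $e_{40}$ gives $F(x_1)\le2\delta+2\varepsilon$. Convexity on the line through $x_2,V_3,V_2$ gives
$$F(x_2)\ge(2-t)S(V_3)-(1-t)S(V_2)-\varepsilon\ge t-4\varepsilon .$$
Consequently
$$S(x_3)\le-t+4\delta+7\varepsilon+4\Lambda t^{1+1/q}.$$
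The same argument at $V_1$ gives the same bound for $S(-x_3)$. Since
$$-\varepsilon\le S(V_0)\le\tfrac12\big(S(x_3)+S(-x_3)\big),$$
we obtain
$$t\le4\delta+8\varepsilon+4\Lambda t^{1+1/q},\qquad 0<t\le1 .$$
Either $8\delta+16\varepsilon>1$, or we may take $t=8\delta+16\varepsilon$ and conclude that $8\Lambda t^{1/q}\ge1$. Letting $\varepsilon\downarrow\Delta(F)$ proves (3.2). ∎

*Proof of Theorem 3.1.* Let $0<\delta<1/8$. If $\Delta(F)=0$, then (3.1) and (3.2) give
$$\|F''\|_p\ge\tfrac18(8\delta)^{-1/q}\ge\rho^{1/q}/64 .$$
Since $N_p^e\le22$, this proves (b). Under the assumptions of (c), the right side of (3.2) is at least $(176K)^{-q}$, and $8\delta$ is at most half of that number. This proves (c).

For (a) we smooth a maximum of planes, in the spirit of [1, Lemma 3.1]. We use the regularized maximum [6, Lemma I.5.18], which allows a separate smoothing width for each plane. For $p=\infty$ the resulting bound is analogous to that of [7, Theorem 1]. In the rest of this proof, positive constants $c,C$ depend only on $\theta$, and $J=\min J_e$.

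Call the triangles and the vertices *cells*. For a triangle $T$ let $h_T$ be its diameter. For each vertex choose a triangle $T_i\ni V_i$ and put $h_{V_i}=h_{T_i}$. By the angle condition, each cell meets at most $C$ others, and cells that meet have comparable values of $h$. Disjoint cells $\mu,\nu$ satisfy
$$\operatorname{dist}(\mu,\nu)\ge c\max(h_\mu,h_\nu).\tag{3.3}$$
Indeed, the sum of the hat functions of the vertices of $\nu$ equals $1$ on $\nu$, vanishes on $\mu$, and has Lipschitz constant at most $C/h_\nu$ on the convex set $D$.

We next construct affine functions $L_\nu$, equal to $l$ on $\nu$, such that
$$l(x)-L_\nu(x)\ge cJ\operatorname{dist}(x,\nu),\qquad x\in D.\tag{3.4}$$

For a triangle $T$, let $L_T$ be the corresponding piece of $l$. Let $d_e(x)$ be the signed distance from the line of a side $e$, positive away from $T$. If $e$ is interior, then $l\ge L_T+J_ed_e$ on $D$. If $e$ is a boundary edge, then $d_e\le0$ on $D$. Since $\operatorname{dist}(x,T)\le C\max_e(d_e(x))_+$, we obtain (3.4) for triangles, say with constant $c_1$.

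For a vertex $V_i$, let $w_i$ be the inward unit bisector of $T_i$ at $V_i$, and put
$$L_{V_i}(x)=L_{T_i}(x)-\tfrac12c_1J\,w_i\cdot(x-V_i).$$
The half-angle of $T_i$ at $V_i$ is at most $\pi/2-\theta$. Comparing $x$ with its nearest point in $T_i$ therefore gives
$$w_i\cdot(x-V_i)\ge\sin\theta\,|x-V_i|-2\operatorname{dist}(x,T_i).$$
This proves (3.4) for vertices.

By (3.3) and (3.4), there is $c_2>0$ such that
$$l-L_\nu\ge c_2J\max(h_\mu,h_\nu)\quad\text{on }\mu,\qquad\text{if }\mu\cap\nu=\emptyset .\tag{3.5}$$
Choose $C_1=C_1(\theta)$ so that $(C_1-1)h_T>h_{V_i}$ whenever $V_i\in T$. Put
$$r_\nu=\frac{c_2Jh_\nu}{C_1+3},\qquad b_T=C_1r_T,\qquad b_{V_i}=0.$$
With a fixed smooth even probability density $\psi$ supported in $[-1,1]$, define
$$S(x)=\int\max_\nu\big(L_\nu(x)-b_\nu+r_\nu\xi_\nu\big)\prod_\nu\psi(\xi_\nu)\,d\xi .\tag{3.6}$$
This is a mollified maximum composed with an affine map, so $S$ is convex and $C^\infty$.

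By (3.5), near a cell $\mu$ the term indexed by $\mu$ exceeds every term indexed by a cell disjoint from $\mu$, for all $\xi$ in the support. By the choice of $C_1$, near $V_i$ the term indexed by $V_i$ also exceeds those indexed by triangles containing $V_i$. Hence $S=L_{V_i}$ near $V_i$, and $S$ interpolates the data.

Near a triangle $T$, only the at most $C$ cells meeting $T$ contribute to (3.6). Let $J_T$ be the largest jump on the interior edges meeting $T$. For the contributing cells,
$$|\nabla L_\nu-\nabla L_T|\le CJ_T,\qquad r_\nu\ge cJh_T .$$
The mollified maximum of the corresponding variables has first partial derivatives bounded by $1$ and second partial derivatives bounded by $C/(Jh_T)$. Subtracting $L_T$ inside the maximum and applying the chain rule, we find on $T$
$$|\nabla S-\nabla L_T|\le CJ_T,\qquad\|D^2S\|\le\frac{CJ_T^2}{Jh_T}\le\frac{C\rho J_T}{h_T}.$$
On a side $e$ of $T$, the nonnegative function $(S|_e)''$ thus has integral at most $CJ_T$ and supremum at most $C\rho J_T/h_T$. Therefore
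$$\|(S|_e)''\|_{L_p(e)}\le C\rho^{1/q}J_Th_T^{-1/q}.\tag{3.7}$$

Finally, let $F$ be any network. Its slope at an end of an edge $e'$ differs from the slope of $l$ by at most $|e'|^{1/q}\|F''\|_{L_p(e')}$. Applied to the two sides of a triangle $T'$ at $V_i$, this gives
$$|g_i-\nabla L_{T'}|\le Ch_{T'}^{1/q}\sum_{e'\ni V_i}\|F''\|_{L_p(e')} .$$
Comparing adjacent triangles at the vertices of $T$, we obtain
$$J_Th_T^{-1/q}\le C\sum_{e'\cap T\ne\emptyset}\|F''\|_{L_p(e')} .$$
Each sum has at most $C$ terms, and each edge occurs in at most $C$ sums. Together with (3.7), this proves (a). ∎

*Remark 3.1.* For $\delta=0$ the example has an edge convex network but, by (3.2), no convex $C^\infty$ interpolant. Thus the assertion of [1, Lemma 3.1] for merely convex data does not hold. The proof of Theorem 2.1 needs only the strictly convex case.

## 4. THE PROBLEM WITH RANDOM NODES

Let $f$ be strictly convex on an open convex set $\Omega\subset R^2$. Let $V_1,V_2,\dots$ be independent points of $\Omega$ with a common probability density, and put $z_i=f(V_i)$.

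A line meets the set where $f$ equals a given affine function in at most two points, so this set has measure zero. Hence, almost surely, no three nodes are collinear and no four data points are coplanar. Every data point is a vertex of the lower convex hull. For $n\ge3$, the first $n$ data are therefore almost surely strictly convex with respect to the triangulation given by that hull. Let $F_n$ be their edge convex minimum $L_p$-norm network.

**THEOREM 4.1.** *Let $1<p<\infty$. Suppose that on some open disc $\Omega_0\subset\Omega$ the function $f$ is $C^2$ with positive definite Hessian, and that the density lies between two positive constants there. Let $\operatorname{Lip}F_n$ be the Lipschitz constant of $F_n$ on $E\cap\Omega_0$ with respect to Euclidean distance. There are $c>0$ and $n_0$ such that, for $n\ge n_0$,*
$$\Pr\{\Delta(F_n)\ge c/n\}\ge1-e^{-cn},\tag{4.1}$$
$$\Pr\{\operatorname{Lip}F_n\ge K\}\ge cK^{-2}\qquad\text{for all }K\ge1.\tag{4.2}$$
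*Almost surely, only finitely many $F_n$ have a convex extension, and*
$$\limsup_{n\to\infty}\operatorname{Lip}F_n=\infty .\tag{4.3}$$

We shall construct a pattern of nineteen nodes in which two almost coincident edges carry different curves. The main difficulty is that the minimizer depends on all the data, whereas the conclusion must hold whatever nodes lie outside the pattern. We first need some facts about a single edge.

**LEMMA 4.1.** *Let $1<q<\infty$ and $0<\gamma\le\Gamma$. For $m,m'\in R$ put*
$$G(t)=(1-t)m+tm',\qquad\alpha=\int_0^1(1-t)G_+^{q-1}\,dt,\qquad\alpha'=\int_0^1tG_+^{q-1}\,dt .$$
*The following hold, with $c,C>0$ depending only on $q,\gamma,\Gamma$.*

(a) *If $\alpha=0$, then $m\le0$. If $\alpha>0$, then $(\alpha,\alpha')$ determines $(m,m')$.*

(b) *If $q\alpha>\alpha'$, then $m>0$.*

(c) *If $\alpha\ge\gamma$ and $\alpha'\le\Gamma$, then $m\ge-C$.*

(d) *If $\beta,\beta'\in[\gamma,\Gamma]$, then*
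$$m(\alpha-\beta)+m'(\alpha'-\beta')\ge c(|m|+|m'|)-C .$$

*Proof.* The first assertion of (a) is clear. If $G$ and $\tilde G$ give the same $\alpha,\alpha'$, then
$$\int_0^1(G_+^{q-1}-\tilde G_+^{q-1})(G-\tilde G)\,dt=0,$$
so $G_+=\tilde G_+$. When $\alpha>0$, the two linear functions agree on an interval and hence everywhere.

If $m\le0<\alpha$, then $G=k(t-t_0)$ with $k>0$ and $0\le t_0<1$. Integration gives
$$\alpha+\alpha'=\frac{k^{q-1}(1-t_0)^q}{q},\qquad\frac{\alpha}{\alpha+\alpha'}=\frac{1-t_0}{q+1}.$$
The second identity gives $q\alpha\le\alpha'$, proving (b). In (c) we may assume $m\le0$, so that $\alpha+\alpha'\le2\Gamma$. The second identity bounds $1-t_0$ away from zero, and the first then bounds $k$. Since $m=-kt_0$, this proves (c).

For (d), choose a function $u$ with
$$\gamma\le u\le C,\qquad\int_0^1(1-t)u\,dt=\beta,\qquad\int_0^1tu\,dt=\beta'.$$
For instance, add to the constant $\gamma$ the mass $\beta+\beta'-\gamma$, spread uniformly over the longest subinterval of $[0,1]$ centred at $(\beta'-\gamma/2)/(\beta+\beta'-\gamma)$. The left side of (d) equals
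$$\int_0^1(G_+^q-Gu)\,dt\ge\gamma\int_0^1|G|\,dt-C\ge c(|m|+|m'|)-C .\qquad∎$$

Fix $0<\eta<1$ with
$$q(1-\eta)>1+\eta ,\tag{4.4}$$
and let $v$ be the unit vector in the direction $(1,\eta)$. The *model points* are:

- two copies $A=B=0$ of the origin;
- $U_1=(1,0)$, $U_2=(0,1)$, $U_3=-U_1$, $U_4=-U_2$, and $U_k'=(1+\eta)U_k$ for $k=1,\dots,4$;
- the vertices $P_1,P_2,P_3$ of an equilateral triangle inscribed in the circle $|x|=10$, together with $O_k=-5P_k$ and $Z_k=20P_k$ for $k=1,2,3$.

Let $W=\{x:|x|\le300\}$.

**DEFINITION 4.1.** A node set contains an *$\varepsilon$-pattern* if it has exactly nineteen nodes in $W$, these can be labelled so that each is within $\varepsilon$ of the model point of the same name, and
$$\left|\frac{B-A}{|B-A|}-v\right|\le\varepsilon .$$

The minimization problem is not invariant under linear changes of variables. To treat a general Hessian we therefore allow edge lengths to be measured by a fixed matrix.

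**LEMMA 4.2.** *Fix $1<p<\infty$ and an invertible $2\times2$ matrix $M$. There are $\varepsilon_0,c_0>0$ with the following property. Let strictly convex data, whose nodes contain an $\varepsilon_0$-pattern, be sampled from a convex function $f$ on a convex set containing $W$. Assume that $f$ is $C^2$ on $W$ and*
$$f(0)=0,\qquad\nabla f(0)=0,\qquad\|D^2f-I\|\le\varepsilon_0\ \text{ on }W.$$
*Let $F$ be a network satisfying* (2.2) *and* (2.3) *with $h_{ij}=|M(V_j-V_i)|$. Then*
$$\max_{0\le t\le1}\big|F((1-t)A+tU_2)-F((1-t)B+tU_2)\big|\ge c_0,\tag{4.5}$$
*and $\Delta(F)\ge c_0/4$.*

*Proof.* Suppose that no pair $\varepsilon_0,c_0$ gives (4.5). Then there is a sequence of data sets and networks satisfying the hypotheses with $\varepsilon\to0$ in place of $\varepsilon_0$, for which the left side of (4.5) tends to zero. We suppress the sequence index, and all bounds below are uniform far enough along the sequence. Nothing is assumed about the nodes outside $W$.

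*Step 1. The triangulation.* We claim that it contains the triangles
$$ABU_2,\quad ABU_4,\quad AU_2U_3,\quad AU_3U_4,\quad BU_4U_1,\quad BU_1U_2,\tag{4.6}$$
$$P_iP_jO_k,\quad P_kO_iO_j,\qquad\{i,j,k\}=\{1,2,3\}.\tag{4.7}$$

For one of these triangles, let $L$ be the affine interpolant of $f$ at its vertices. Then $L$ converges to an affine function $L_0$. For the first two triangles this uses $(f(B)-f(A))/|B-A|\to0$, which gives $\nabla L_0\cdot v=0$.

The set $\{x:|x|^2/2\le L_0(x)\}$ is a closed disc. For (4.6) its boundary passes through the origin, and the respective centres are
$$\tfrac12(-\eta,1),\quad\tfrac12(\eta,-1),\quad\tfrac12(-1,1),\quad\tfrac12(-1,-1),\quad\tfrac12(1,-1),\quad\tfrac12(1,1).$$
For $P_iP_jO_k$ the disc has diameter $[-P_k/3,-5P_k]$. For $P_kO_iO_j$ it has diameter $[P_k,15P_k]$. Each disc lies in $|x|\le150$ and contains no model point other than the limits of the vertices of its triangle.

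It follows that $f-L\ge c>0$ on $\partial W$, and at every node in $W$ whose limit is not the limit of a vertex of the triangle. By convexity, $f-L>0$ outside $W$ as well.

It remains to test $B$ against the third and fourth triangles of (4.6), and $A$ against the fifth and sixth. In each case, the derivative of $f-L$ along $AB$, directed from the vertex to the other node, tends uniformly to one of the positive numbers $(1\pm\eta)/(2\sqrt{1+\eta^2})$.

Thus $f>L$ at all nodes except the three vertices. The triangle is therefore the projection of a face of the lower convex hull, which proves the claim.

In particular, the neighbours of $A$ are $B,U_2,U_3,U_4$, and those of $B$ are $A,U_4,U_1,U_2$. Call the thirteen nodes $A,B,U_k,U_k',P_k$ *inner*, and call an edge inner if both its ends are. The triangles (4.7) fill the region between $P_1P_2P_3$ and $O_1O_2O_3$. Hence the only other edges at inner nodes are the six edges $P_kO_i$, $i\ne k$.

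*Step 2. Bounds independent of the outside nodes.* The sixteen pattern nodes other than the $Z_k$ lie in $|x|\le51$, while $Z_1Z_2Z_3$ contains the disc $|x|\le99$. Applying (2.1) at the three $Z_k$ shows that the gradients at these sixteen nodes are bounded. So are the gaps on the edges joining them.

Put $\alpha_{ij}=a_{ij}/h_{ij}^2$. By (2.2), Lemma 4.1 applies to $(m_{ij},m_{ji})$ and $(\alpha_{ij},\alpha_{ji})$. At each inner node we shall choose a comparison vector $g_i^*$, and we write
$$\beta_{ij}=\frac{z_j-z_i-g_i^*\cdot(V_j-V_i)}{h_{ij}^2}.$$

At the ten nodes $A,B,U_k,U_k'$ take $g_i^*=\nabla f(V_i)$. By Taylor's formula, the resulting $\beta_{ij}$ lie between two positive constants, including on $AB$.

At $P_k$, determine $g^*$ by requiring $\beta=\min(\alpha,\gamma)$ on the two edges leading to $O_i$ and $O_j$. Then $g^*$ differs by $O(\gamma)$ from the gradient of the affine interpolant $L$ on $P_kO_iO_j$. Step 1 gives $f-L\ge c$ at all the other inner nodes. For a sufficiently small fixed $\gamma>0$, both values of $\beta$ on every inner edge therefore lie between two positive constants.

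Take the scalar product of (2.3) with $g_i^*-g_i$ and sum over the inner nodes. This gives
$$\sum_{V_i\text{ inner}}\ \sum_jh_{ij}m_{ij}(\alpha_{ij}-\beta_{ij})=0.\tag{4.8}$$
A term belonging to one of the six edges $P_kO_i$ vanishes if $\alpha\le\gamma$. Otherwise $0<\alpha-\beta\le C$, and $m\ge-C$ by Lemma 4.1(c). These six terms are thus bounded below. Applying Lemma 4.1(d) to the remaining terms of (4.8), we obtain
$$\sum_{e_{ij}\text{ inner}}h_{ij}(|m_{ij}|+|m_{ji}|)\le C .$$

Hence the multipliers $m_{ij}$ are bounded on every inner edge other than $AB$. Equation (2.3) at $A$ and at $B$ then bounds $m_{AB}$ and $m_{BA}$ too. By (2.2), both gaps on $AB$ are $O(|B-A|^2)$. Consequently
$$g_A\cdot v\to0,\qquad g_B\cdot v\to0 .$$

*Step 3. The limit.* Pass to a subsequence on which the gradients at inner nodes and the multipliers on inner edges converge. Use the same letters for the limits, and the subscript $k$ for $U_k$. With $w=(-\eta,1)$ we have
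$$g_A=s_Aw,\qquad g_B=s_Bw .$$
By (2.2), the two curves in (4.5) converge in $C^1[0,1]$, and their limits have initial derivatives $s_A$ and $s_B$. The limits coincide by assumption, so $s_A=s_B=:s$.

On an edge $XU_k$, $X\in\{A,B\}$, the limiting gaps are
$$a_{Xk}=\tfrac12-s\,w\cdot U_k,\qquad a_{kX}=g_k\cdot U_k-\tfrac12\le\tfrac12(1+\eta).\tag{4.9}$$
The inequality follows from (2.1) for $U_k$ and $U_k'$. Since $a_{X2},a_{X4}\ge0$, we have $|s|\le1/2$.

By (4.4), (4.9), and Lemma 4.1(b),
$$a_{Xk}\ge\tfrac12(1-\eta)\quad\Longrightarrow\quad m_{Xk}>0 .\tag{4.10}$$
In particular, $m_{A3}>0$ and $m_{B1}>0$.

Now take the scalar product of (2.3) with $w$, at $A$ and at $B$. The edge $AB$ contributes zero in the limit. With $h_k=|MU_k|$, we find
$$\frac{m_{A2}-m_{A4}}{h_2}+\frac{\eta\,m_{A3}}{h_1}=0,\qquad\frac{m_{B2}-m_{B4}}{h_2}-\frac{\eta\,m_{B1}}{h_1}=0 .$$
Therefore
$$m_{A2}<m_{A4},\qquad m_{B2}>m_{B4}.\tag{4.11}$$

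There are three cases.

- If $|s|<1/2$, then (4.9) and Lemma 4.1(a) give $m_{A2}=m_{B2}$ and $m_{A4}=m_{B4}$.
- If $s=1/2$, then $a_{B2}=0$ and $a_{B4}=1$. Lemma 4.1(a) and (4.10) give $m_{B2}\le0<m_{B4}$.
- If $s=-1/2$, the same argument gives $m_{A4}\le0<m_{A2}$.

Each case contradicts (4.11). This proves (4.5), and we may take $c_0\le1$.

*Step 4. Distance from convex functions.* Suppose that $S$ is convex and $|F-S|\le c_0/4$ on $E$. Then $S$ is bounded above by an absolute constant on $P_1P_2P_3$. For small $\varepsilon_0$, this triangle contains the disc of radius $4$ about $A$. The inequality $S(x)\ge2S(A)-S(2A-x)$ bounds $S$ below on that disc. Hence $S$ has an absolute Lipschitz bound $C$ on the concentric disc of radius $2$.

The two points in (4.5) lie in the smaller disc and are at most $|A-B|\le2\varepsilon_0$ apart. Thus $c_0/2\le2C\varepsilon_0$. This is impossible after decreasing $\varepsilon_0$ with $c_0$ fixed. ∎

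*Proof of Theorem 4.1.* Let $H$ be the Hessian of $f$ at the centre of $\Omega_0$, and apply Lemma 4.2 with $M=H^{-1/2}$. Take $\varepsilon_0$ small enough that the labels in a pattern are unique. Choose a closed disc $\Omega_1\subset\Omega_0$ on which $\|M(D^2f)M-I\|\le\varepsilon_0$.

Put $\tau=n^{-1/2}$. For large $n$, fix between $cn$ and $Cn$ disjoint ellipses $y+\tau MW$ in $\Omega_1$. For $0<r\le\varepsilon_0/2$, call an ellipse *$r$-good* if, in the coordinates $\xi$ given by $x=y+\tau M\xi$, the nodes contain an $\varepsilon_0$-pattern with $|A-B|\le r$.

For such an ellipse, subtract from $f$ and $F_n$ the tangent plane of $f$ at $y$, divide by $\tau^2$, and pass to the variable $\xi$. Equations (2.2) and (2.3) are preserved, with the same multipliers and with lengths measured by $M$. Lemma 4.2 therefore shows that one $r$-good ellipse forces
$$\Delta(F_n)\ge\frac{c_0}{4n},\qquad\operatorname{Lip}F_n\ge\frac{c_0\tau}{\|M\|\,r}.\tag{4.12}$$

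A given ellipse is $r$-good with probability between $cr^2$ and $Cr^2$. Indeed, there are $n(n-1)\cdots(n-18)$ ways to choose its labelled nodes, and they give disjoint events. The allowed region for each of the eighteen nodes other than $B$ has probability comparable to $1/n$. Given $A$, the node $B$ must lie in a sector of probability comparable to $r^2/n$, and this whole sector is allowed when $|A|\le\varepsilon_0/2$. The other nodes avoid the ellipse with probability at least $(1-C/n)^n\ge c$. The same count shows that two given ellipses are both $r$-good with probability at most $Cr^4$.

The number $Y_{n,r}$ of $r$-good ellipses thus satisfies
$$\mathbb EY_{n,r}\ge cnr^2,\qquad\mathbb EY_{n,r}^2\le C(nr^2+n^2r^4).\tag{4.13}$$

First take $r=\varepsilon_0/2$. McDiarmid's inequality [9] states that if a function $Y$ of $n$ independent variables changes by at most $b$ when one variable is changed, then
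$$\Pr\{Y\le\mathbb EY-t\}\le\exp(-2t^2/(nb^2)),\qquad t>0.$$
Moving one node affects at most two ellipses, so we may take $b=2$. With $t=\mathbb EY_{n,r}$ we get $\Pr\{Y_{n,r}=0\}\le e^{-cn}$. Together with (4.12), this proves (4.1). By the Borel–Cantelli lemma, almost surely only finitely many $F_n$ have a convex extension.

Next take $r=\lambda\tau$, $0<\lambda\le1$. This is permitted for all $n\ge n_0$, with $n_0$ independent of $\lambda$. By (4.13) and the Cauchy–Schwarz inequality,
$$\Pr\{Y_{n,\lambda\tau}>0\}\ge\frac{(\mathbb EY_{n,\lambda\tau})^2}{\mathbb EY_{n,\lambda\tau}^2}\ge c\lambda^2 .\tag{4.14}$$
On this event $\operatorname{Lip}F_n\ge c_0/(\|M\|\lambda)$. The choice $\lambda=\min\{1,c_0/(\|M\|K)\}$ proves (4.2).

Finally, fix $\lambda$. By (4.14), the event that $Y_{n,\lambda/\sqrt n}>0$ for infinitely many $n$ has probability at least $c\lambda^2$. It is invariant under finite permutations of $V_1,V_2,\dots$. By the Hewitt–Savage law [8], every such event for an independent, identically distributed sequence has probability zero or one. Its probability is therefore one. Taking $\lambda=1,1/2,1/3,\dots$ proves (4.3). ∎

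**COROLLARY 4.1.** *Under the assumptions of Theorem 4.1, let $D_n$ be the convex hull of the first $n$ nodes. Almost surely, every sequence of extensions $S_n\in C^1(D_n)$ of the networks $F_n$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{\Omega_0\cap D_n}|\nabla S_n|=\infty .$$

*Proof.* The set $\Omega_0\cap D_n$ is convex, so the supremum is at least $\operatorname{Lip}F_n$. ∎

*Remark 4.1.* The corollary also applies to any fixed smaller disc in $\Omega_0$, so the divergence is not a boundary effect. Nor is it forced by the data. The nodes are almost surely dense in $\Omega_0$. Any sequence of convex interpolants, including the piecewise linear ones, therefore converges to $f$ there, with subgradients converging uniformly on compact subsets [11, Theorems 10.8 and 24.5]. It is the minimization in stage (ii) that destroys this convergence.
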